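\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\eqdist}{\stackrel{\mathrm{D}}{=}}
\DeclareMathOperator{\sP}{P}
\DeclareMathOperator{\sE}{E}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{The minimum weight many-to-one matching\\ with i.i.d.\ continuous weights is distribution-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give the edges of a complete bipartite graph on $n\ge m$ vertices per side independent weights with a common continuous distribution. We show that the law of the minimum weight many-to-one matching does not depend on this distribution, and we compute it for all $n$ and $m$. Its degrees are those of a birthday process stopped at the $(n-m)$-th collision, with one ball added to each empty bin. The degree law remains distribution-free when the vertices of the many side have unequal rates and the permitted degree vectors are the bases of an integer polymatroid. For generic rates and row-dependent distributions, no other constraint on these degrees has the property. The main tool is an identity of Sparre Andersen type: minimizing a randomly permuted generic valuated matroid with finite values over the bases of a matroid produces a basis with the law of the random greedy basis.
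\end{abstract}

\section{Introduction}
Let $A$ and $B$ be sets of cardinalities $n\ge m$, and let each pair $(a,b)\in A\times B$ carry a real weight $\xi_{ab}$. A \emph{many-to-one matching} is a surjection $f:A\to B$, and its cost is $\sum_a\xi_{af(a)}$. We call $A$ the one side and $B$ the many side, or the rows and the columns of the weight matrix. The \emph{degree vector} of a map $f:A\to B$ is $d(f)=(|f^{-1}(b)|)_{b\in B}$.

Khandwawala \cite{Kha} studied this problem for independent and identically distributed (i.i.d.) exponential weights with $n/m\to\alpha>1$. He found the limit of the expected minimum cost and proved that belief propagation is asymptotically optimal. His formulas depend on $\alpha$ through the positive root $w_o$ of
\begin{equation}\label{eq:wo}
w_o+e^{-w_o}=\alpha .
\end{equation}

Our question concerns the minimizer $f^*$ itself: \emph{what is the probability that a given surjection is the optimal one?} For perfect matchings there is nothing to ask, since all bijections are equivalent by symmetry. Surjections have different shapes. The comparison between two of them involves sums of many weights, so one expects the answer to vary with the weight distribution, as the minimum cost does.

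It does not vary. For example, if $n=5$ and $m=3$, then $f^*$ has a vertex of degree three with probability $13/27$ for i.i.d.\ exponential, Gaussian or Cauchy weights alike. For a uniform surjection the probability is $2/5$. We find the law for all $n$ and $m$, and we determine which degree constraints behave in this way. Equation (\ref{eq:wo}) turns out to be the law of large numbers for a stopping time in the birthday problem.

\section{Two applications}
\subsection{Allocation with quotas}
Suppose that $n$ agents are assigned to $m$ projects, each project having a lower and an upper quota. A planner can minimize the total cost. Alternatively, the agents can choose in turn, each taking the cheapest project that leaves the quotas satisfiable; this is called serial dictatorship. The two rules usually give different assignments. Suppose that the agents have independent exchangeable cost vectors and that there are no ties. Theorem~\ref{thm:degree} shows that the vector of project sizes then has the same law under both rules.

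\subsection{Mean-field models of distance}
Distances in $\Real^q$ are modelled by i.i.d.\ weights with $\sP\{\xi<x\}\approx x^q$ near zero. The recursive distributional equation of \cite{Kha} is solved explicitly for $q=1$. For other $q$, even the analysis of perfect matchings is much harder \cite{Was12}. Our results give the degree statistics of the optimal many-to-one matching for every $q>0$ without solving such an equation.

\section{Background and overview of the methods}
The objective method \cite{Ald,Kha} describes optimal matchings as $n\to\infty$. Exact results for finite $n$ have mostly concerned exponential weights. Buck, Chan and Robbins \cite{BCR} related the nested sets of rows and columns used by optimal partial assignments to sampling from an urn. Hessler and W\"astlund \cite{HW} extended this approach to polymatroid constraints in order to compute expected costs. These are the closest earlier works, and the urn process below is of the kind they use. More recent results on the assignment problem include a recursion for the law of the cost \cite{Was26} and a central limit theorem \cite{Mor}.

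The nesting argument follows the polymatroid \emph{span} of the optimal partial solution as the number of edges grows. All surjections have the same span, and the degree vectors are not nested. For instance, take the rows $(0,9,9)$, $(0,9,3)$, $(9,1,9)$, $(9,1,9)$. The best two edges have degree vector $(2,0,0)$, while the best surjection has degree vector $(1,2,1)$.

We use a different method, modelled on Sparre Andersen's theorem \cite{SA} on sums of exchangeable variables. We fix the numerical data, permute them at random, and show that the law of the optimum stays constant as the data are deformed. Such deformations are classical in fluctuation theory \cite{HP}. The law could change only where two solutions tie. We pair off the tied permutations by an involution built from two known results: Murota's duality theorem \cite{Mur96} and Brualdi's exchange theorem \cite{Bru}. At the end of the deformation the problem is solved by the greedy algorithm.

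Other distribution-free identities in optimization include the beta law for sampled convex programs \cite{CG} and a Dirichlet law for assignments \cite{Xu}. These concern how further samples relate to an optimum. Abdulkadiro\u{g}lu and S\"onmez \cite{AS} proved an equivalence in law between random serial dictatorship and another mechanism, but both mechanisms there use only ordinal preferences.

\section{Contributions of this paper}
We give the exact law of the optimal many-to-one matching for every continuous weight distribution. We also give the exact law of a sum of transformed cavity variables, whose mean is the finite counterpart of $w_o$. We then characterize the degree constraints for which the degree law is distribution-free. The positive results all follow from one identity for valuated matroids, in which neither the independence of the weights nor the memoryless property plays a role.

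\section{Main results}
A random vector is \emph{exchangeable} if its law is invariant under permutations of the coordinates.

\begin{theorem}\label{thm:law}
Let the weights be i.i.d.\ with a continuous distribution. More generally, let the rows $(\xi_{ab})_{b\in B}$ be i.i.d.\ exchangeable vectors such that the optimal many-to-one matching $f^*$ is almost surely unique. If $f$ is a surjection with exactly $s$ vertices of degree one in $B$, then
\begin{equation}\label{eq:law}
\sP\{f^*=f\}=\frac1{n!}\sum_{j=0}^{s}\binom sj\frac{(m-j)\,(n-j)!}{m^{\,n-j+1}} .
\end{equation}
\end{theorem}

The process behind (\ref{eq:law}) is as follows. Let balls arrive at the bins $b\in B$ according to independent Poisson processes $N_b(t)$ of rate 1. Put
\begin{equation}\label{eq:T}
R(t)=\sum_{b\in B}\max\{1,N_b(t)\},\qquad T=\inf\{t\ge0:R(t)=n\}.
\end{equation}
A \emph{collision} is an arrival at an occupied bin, so $T$ is the time of the $(n-m)$-th collision.

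For $n>m$, write $C(A')$ for the minimum cost of a surjection from $A'\subset A$ onto $B$. The \emph{cavity variable} of $a\in A$ is $X_a=C(A)-C(A\setminus\{a\})$.

\begin{theorem}\label{thm:cavity}
Let $n>m$, let the weights be i.i.d.\ with a continuous distribution, and put $H(x)=-\log\sP\{\xi_{ab}>x\}$. Then
\[
\Bigl(d(f^*),\ \sum_{a\in A}H(X_a)\Bigr)\eqdist\Bigl(\bigl(\max\{1,N_b(T)\}\bigr)_{b\in B},\ T\Bigr).
\]
\end{theorem}

For exponential weights of mean $n$ the sum is $n^{-1}\sum_aX_a^+$. In \cite{Kha}, $w_o$ is the mean positive part of the corresponding variable on the infinite tree.

\begin{corollary}\label{cor:asym}
Let $m\to\infty$, with i.i.d.\ weights whose continuous distribution may depend on $m$.
\begin{enumerate}
\item Suppose $n/m\to\alpha\in(1,\infty)$, and write $w=w_o$. The fraction of vertices of $B$ with degree $j$ converges in probability to $(1+w)e^{-w}$ for $j=1$, and to $e^{-w}w^j/j!$ for $j\ge2$. If $w_m>0$ solves $w_m+e^{-w_m}=n/m$, then $\sqrt m\,(\sum_aH(X_a)-w_m)$ converges in law to a centered Gaussian variable of variance
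\[
\frac{w+e^{-w}-2we^{-w}-e^{-2w}}{(1-e^{-w})^2}.
\]
\item Suppose $(n-m)/m^{1/3}\to c\in(0,\infty)$. The total variation distance between the law of $f^*$ and the uniform law on surjections converges to $1-\exp(-\sqrt2\,c^{3/2}/3)$.
\end{enumerate}
\end{corollary}

We now allow a general constraint. Let $D$ be a nonempty set of nonnegative integer vectors indexed by $B$, each with coordinate sum $n$; here $n$ and $m$ are arbitrary. Let $f^*_D$ minimize the cost among maps $f:A\to B$ with $d(f)\in D$. Write $e_b$ for the unit vectors. The set $D$ is \emph{M-convex} if
\begin{equation}\label{eq:exchange}
d,d'\in D,\ d_c<d'_c\quad\Longrightarrow\quad d-e_b+e_c\in D\ \text{ for some $b$ with }d_b>d'_b .
\end{equation}
These are the sets of integer bases of integer polymatroids \cite[Chapter~4]{Mur03}. A set defined by lower and upper bounds on the individual degrees is M-convex, since any $b$ with $d_b>d'_b$ will do.

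Let $I$ be the set of nonnegative integer vectors $y$ with $y\le d$ for some $d\in D$. For $y\in I$, let
\[
S(y)=\{b\in B:y+e_b\in I\}
\]
be the set of \emph{admissible} bins. It decreases as $y$ increases. Fix rates $\lambda_b>0$, and put $\lambda(S)=\sum_{b\in S}\lambda_b$ and $\Lambda(y)=\lambda(S(y))$. The \emph{urn process} moves from $y$ to $y+e_b$ with probability $\lambda_b/\Lambda(y)$ for $b\in S(y)$, and stops on reaching $D$. Let $\nu_y$ be the law of its final state when started at $y$.

We consider independent weights with
\begin{equation}\label{eq:model}
\sP\{\xi_{ab}>x\}=F_a(x)^{\lambda_b},
\end{equation}
where each $F_a$ is a continuous complementary distribution function. The optimum is then almost surely unique.

\begin{theorem}\label{thm:degree}\leavevmode
\begin{enumerate}
\item If $D$ is M-convex and the weights are independent and satisfy (\ref{eq:model}), then $d(f_D^*)$ has law $\nu_0$.
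\item If $D$ is M-convex, the rows are independent exchangeable vectors, and $f^*_D$ is almost surely unique, then $d(f_D^*)$ has law $\nu_0$ with all rates equal to 1.
\item Fix rates for which the sums $\lambda(S)$, $S\subset B$, are distinct. If the law of $d(f^*_D)$ for independent weights satisfying (\ref{eq:model}) is the same for all choices of $(F_a)_{a\in A}$, then $D$ is M-convex.
\end{enumerate}
\end{theorem}

Part (b) covers a fixed generic matrix whose rows are shuffled independently. Part (c) needs some condition on the rates: with equal rates, $D=\{(2,0),(0,2)\}$ has a distribution-free law by symmetry.

The underlying identity is about matroids. Let $E$ be a finite set. A function $\omega$ from the $k$-subsets of $E$ to $\Real\cup\{+\infty\}$, not identically infinite, is a \emph{valuated matroid} \cite{DW} if for all $Y,Z$ of finite value and all $e\in Y\setminus Z$ there is $e'\in Z\setminus Y$ with
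\begin{equation}\label{eq:val}
\omega(Y)+\omega(Z)\ge\omega(Y-e+e')+\omega(Z+e-e').
\end{equation}
The \emph{random greedy basis} of a matroid is obtained by scanning $E$ in uniformly random order and keeping each element that preserves independence. It is the minimum weight basis for i.i.d.\ continuous weights on $E$.

\begin{theorem}\label{thm:shuffle}
Let $\cN=\cN_1\oplus\dots\oplus\cN_\ell$, where $\cN_i$ is a matroid of rank $k_i$ on $E_i$. Put $E=E_1\sqcup\dots\sqcup E_\ell$ and $k=\sum_ik_i$. Let $W$ be the group of permutations of $E$ that preserve each $E_i$. Let $\omega$ be a valuated matroid on the $k$-subsets of $E$ that is finite on every $Y$ with $|Y\cap E_i|=k_i$ for all $i$. Suppose that for each $\sigma\in W$ a unique basis $U_\sigma$ of $\cN$ minimizes $U\mapsto\omega(\sigma U)$. If $\sigma$ is uniform on $W$, then $U_\sigma$ has the law of the random greedy basis of $\cN$.
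\end{theorem}

For $\ell=1$ the matroid is arbitrary and $W$ is the full symmetric group. Only this case is needed for Theorems~\ref{thm:law}--\ref{thm:degree}.

\section{Shuffled valuated matroids}
\subsection{Preliminaries}
For $x\in\Real^E$ write $x(Y)=\sum_{e\in Y}x_e$. If $\omega$ is a valuated matroid, then so are $\omega+x$ and $Y\mapsto\omega(\sigma Y)$ for any permutation $\sigma$.

Our main example is the \emph{assignment valuation} of a matrix indexed by $A\times E$. For $|Y|=|A|$, let $\omega(Y)$ be the minimum cost of a perfect matching between $A$ and $Y$. To check (\ref{eq:val}), superpose optimal matchings for $Y$ and $Z$. Both cover $A$, so the alternating path that starts at $e\in Y\setminus Z$ ends at some $e'\in Z\setminus Y$. Switching along this path gives matchings onto $Y-e+e'$ and $Z+e-e'$ with the same total cost.

We use the following two results for a matroid $\cN$ of rank $k$ on $E$.
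\begin{description}
\item[Duality] (\cite{Mur96}; \cite[Theorem~8.17]{Mur03}). Suppose that $U$ minimizes a valuated matroid $\psi$ over the bases of $\cN$, with $\psi(U)<\infty$. Then there is $p\in\Real^E$ such that $U$ minimizes $\psi-p$ over all $k$-sets and minimizes $p$ over the bases of $\cN$.
\item[Bijective exchange] (\cite{Bru}). For any two bases $U,U'$ there is a bijection $\beta:U\setminus U'\to U'\setminus U$ such that $U-e+\beta(e)$ is a basis for every $e\in U\setminus U'$.
\end{description}

\subsection{Invariance across a wall}
The proof of Theorem~\ref{thm:shuffle} rests on the next lemma. It is essential that $\tau$ does not depend on $\psi$.

\begin{lemma}\label{lem:reflect}
Let $\cN$ and $W$ be as in Theorem~\ref{thm:shuffle}. For any two bases $U,U'$ there is an involution $\tau\in W$ with $\tau U=U'$ and the following property. If $U$ and $U'$ both minimize a valuated matroid $\psi$ over the bases of $\cN$, with finite value, then they both minimize $V\mapsto\psi(\tau V)$ over the bases of $\cN$.
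\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
For each unordered pair of distinct bases fix an involution $\tau_{\{U,U'\}}$ from Lemma~\ref{lem:reflect}. Call $Y$ \emph{balanced} if $|Y\cap E_i|=k_i$ for all $i$. For $x\in\Real^E$ and $\sigma\in W$, let $\Opt(x,\sigma)$ be the set of bases $U$ that minimize $(\omega+x)(\sigma U)$.

Consider the finite arrangement of affine hyperplanes
\[
\{x\in\Real^E:(\omega+x)(Y)=(\omega+x)(Z)\},\qquad Y\ne Z\text{ balanced}.
\]
On each open chamber, $\Opt(x,\sigma)$ is a singleton that does not depend on $x$. Taking $\sigma$ uniform, we obtain a law on bases for each chamber. We claim that all these laws are equal. Any two chambers are joined by a sequence of chambers with common facets, so it suffices to cross one facet.

Take a point $x_0$ of this facet that lies on only one of the distinct hyperplanes of the arrangement, and let $v$ be a normal vector to that hyperplane. If $U\ne U'$ belong to $\Opt(x_0,\sigma)$, then $\ind_{\sigma U}-\ind_{\sigma U'}$ is a nonzero multiple of $v$. A line contains at most two vertices of the unit cube. Hence
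\begin{equation}\label{eq:two}
|\Opt(x_0,\sigma)|\le2\quad\text{for all }\sigma\in W .
\end{equation}
Moreover, if $\Opt(x_0,\sigma)=\{U,U'\}$ has two elements, then $v(\sigma U)\ne v(\sigma U')$. For small $\epsilon>0$, the basis with the smaller of these two values is optimal at $x_0+\epsilon v$, and the other is optimal at $x_0-\epsilon v$.

Define $\iota:W\to W$ by
\[
\iota(\sigma)=\begin{cases}\sigma&\text{if }|\Opt(x_0,\sigma)|=1,\\
\sigma\tau_{\{U,U'\}}&\text{if }\Opt(x_0,\sigma)=\{U,U'\},\ U\neq U'.\end{cases}
\]
In the second case, apply Lemma~\ref{lem:reflect} to $\psi(Y)=(\omega+x_0)(\sigma Y)$. Together with (\ref{eq:two}) it gives $\Opt(x_0,\iota(\sigma))=\{U,U'\}$. Thus $\iota$ is an involution. Since $\iota(\sigma)U=\sigma U'$ and $\iota(\sigma)U'=\sigma U$, the two values of $v$ are interchanged. In both cases, therefore,
\[
\Opt(x_0+\epsilon v,\iota(\sigma))=\Opt(x_0-\epsilon v,\sigma).
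\]
This proves the claim.

By the uniqueness assumption, $\Opt(x,\sigma)=\{U_\sigma\}$ for all $\sigma$ and all $x$ near 0. So the common law is that of $U_\sigma$. To identify it, take $z\in\Real^E$ with distinct subset sums. For large $K$ the point $Kz$ lies in a chamber, and $\Opt(Kz,\sigma)$ consists of the minimum weight basis for the weights $(z_{\sigma(e)})_{e\in E}$. This basis is found by the greedy algorithm in each $\cN_i$. The orders of the weights within the sets $E_i$ are independent and uniform, so it has the law of the random greedy basis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Take an exchange bijection $\beta$. Let $\tau$ transpose $e$ and $\beta(e)$ for each $e\in U\setminus U'$ and fix all other elements. Then $\tau U=U'$. All bases meet $E_i$ in $k_i$ elements, so $e$ and $\beta(e)$ lie in the same $E_i$. Hence $\tau\in W$.

Given $\psi$, choose $p$ for $U$ by duality. Since $\psi(U')=\psi(U)$, the two inequalities $(\psi-p)(U')\ge(\psi-p)(U)$ and $p(U')\ge p(U)$ are equalities. Each $U-e+\beta(e)$ is a basis, so $p_{\beta(e)}-p_e\ge0$. These differences sum to $p(U')-p(U)=0$. They all vanish, which means that $p$ is invariant under $\tau$. For every basis $V$ we now have
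\[
\psi(\tau V)=(\psi-p)(\tau V)+p(V)\ge(\psi-p)(U)+p(U)=\psi(U).
\]
Equality holds for $V=U$ and $V=U'$, because $\tau$ interchanges them.
\end{proof}

\subsection{Constraints on both sides, and a converse}
The case $\ell=2$ gives an independence statement. It applies, for example, to the matrix of distances between two independent i.i.d.\ samples in a metric space, provided that the optimum is unique.

\begin{corollary}
Let $\cN_A$ and $\cN_B$ be matroids of equal rank on $A$ and $B$. Let $(\xi_{ab})$ be a random real matrix whose law is invariant under permutations of the rows and under permutations of the columns. Suppose that, almost surely, a unique matching has minimum cost among those that pair a basis of $\cN_A$ with a basis of $\cN_B$. Then its two bases are independent, and each has the law of the random greedy basis of its matroid.
\end{corollary}
\begin{proof}
Append columns indexed by $A$, with entries 0 on the diagonal and $+\infty$ elsewhere. Let $\omega$ be the resulting assignment valuation on $E=A\sqcup B$. For $U\subset A$ and $V\subset B$ of equal size, $\omega((A\setminus U)\cup V)$ is the minimum cost of matching $U$ to $V$, which is finite. Permuting the rows and columns of $\xi$ at random does not change its law. Conditionally on $\xi$, apply Theorem~\ref{thm:shuffle} to $\cN_A^*\oplus\cN_B$, where $\cN_A^*$ is the dual matroid. The two parts of the random greedy basis are independent. The complement of a minimum weight basis of $\cN_A^*$ is a maximum weight basis of $\cN_A$, and so it also has the greedy law.
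\end{proof}

The exchange inequality (\ref{eq:val}) is necessary in the following sense.

\begin{proposition}
Let $\omega$ be a real function on the $k$-subsets of $E$ that is not a valuated matroid. There are $x\in\Real^E$ and a matroid $\cN$ of rank $k$ such that $\omega+x$ is injective and the conclusion of Theorem~\ref{thm:shuffle}, with $\ell=1$, fails for $\omega+x$.
\end{proposition}
\begin{proof}
A function is a valuated matroid if the minimizers of each of its linear perturbations are the bases of a matroid \cite[Theorem~6.30]{Mur03}. A family of $k$-sets consists of the bases of a matroid if every edge of the convex hull of its indicator vectors joins two sets that differ by one exchange \cite{GGMS}. So for some $x$ the minimizers of $\omega+x$ span a polytope with an edge $[\ind_Y,\ind_Z]$ such that $|Y\setminus Z|\ge2$. Perturb $x$ first to expose this edge, and then generically. Now $\omega+x$ is injective, and we may assume that $Y$ is its best set and $Z$ its second best.

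Let the bases of $\cN$ be all $k$-sets except one, $U_0$. Call $U$ \emph{far} if $|U\setminus U_0|\ge2$, and let $q$ be the fraction of $k$-sets that are far. The greedy algorithm keeps the first $k$ elements unless they form $U_0$, in which case it keeps $k-1$ of them. Its output is therefore far with probability $q$. On the other hand, $U_\sigma=\sigma^{-1}Y$ unless this set is $U_0$, in which case $U_\sigma=\sigma^{-1}Z$ is far. So $U_\sigma$ is far with probability $q+\binom{|E|}{k}^{-1}$.
\end{proof}

\section{From matroids to degree constraints}
\subsection{Splitting the columns - Proof of Theorem~\ref{thm:degree}(a)}
Take $L$ so large that $L_b=\lceil L\lambda_b\rceil\ge n$ for all $b$. Replace the column $b$ by a set $G_b$ of $L_b$ copies, and put $E=\bigsqcup_bG_b$. For $Y\subset E$ write $\delta(Y)=(|Y\cap G_b|)_{b\in B}$.

The sets $U$ with $\delta(U)\in D$ are the bases of a matroid $\cN$. Indeed, take two such sets $U,U'$ and an element $e'\in(U'\setminus U)\cap G_c$. We need $e\in U\setminus U'$ with $\delta(U-e+e')\in D$. If $U\setminus U'$ meets $G_c$, choose $e$ there. Otherwise $\delta(U)_c<\delta(U')_c$. Then (\ref{eq:exchange}) supplies a column $b$, and we choose $e\in(U\setminus U')\cap G_b$.

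The independent sets of $\cN$ are those with $\delta(Y)\in I$. Each new element of the random greedy basis is uniform among those that preserve independence. Thus its vector of counts moves from $y$ to $y+e_b$, $b\in S(y)$, with probability
\[
\frac{L_b-y_b}{\sum_{c\in S(y)}(L_c-y_c)}\longrightarrow\frac{\lambda_b}{\Lambda(y)}\qquad\text{as }L\to\infty .
\]

Let $\eta_{ae}$, $a\in A$, $e\in E$, be independent with $\sP\{\eta_{ae}>x\}=F_a(x)^{1/L}$. Their assignment valuation $\omega$ is almost surely injective, and its law is invariant under permutations of $E$. Let $U^*$ minimize $\omega$ over the bases of $\cN$. Applying Theorem~\ref{thm:shuffle} conditionally on $\omega$, we see that $U^*$ has the greedy law. Hence the law of $\delta(U^*)$ converges to $\nu_0$.

Now put $\xi^L_{ab}=\min_{e\in G_b}\eta_{ae}$, and let $e(a,b)$ be the minimizing copy. The weights $\xi^L$ are independent and satisfy (\ref{eq:model}) with rates $L_b/L$. Let $f^L$ be their optimal map under the constraint $D$. The copies $e(a,b)$ are all distinct except with probability at most $\binom n2\sum_bL_b^{-1}$. When they are distinct, $a\mapsto e(a,f^L(a))$ matches $A$ to a basis at the cost of $f^L$. Conversely, any matching of $A$ to a basis projects to a feasible map of no greater cost. So $\delta(U^*)=d(f^L)$ with probability tending to 1.

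Finally, $\xi^L$ converges in law to $\xi$, and the optimal map is locally constant at every matrix where it is unique. Therefore $d(f^L)$ converges in law to $d(f^*_D)$, which must have law $\nu_0$.\qed

\subsection{Exchangeable rows - Proof of Theorem~\ref{thm:degree}(b)}
Shuffling each row independently does not change the law of the matrix. It therefore suffices to treat the shuffles of a fixed matrix $(z_{aj})_{a\in A,\,1\le j\le m}$, all of which have a unique optimum. We use the polarization argument of Halmos \cite{Hal}.

Let $\mu_{aj}$ be uniform on $[z_{aj}-\epsilon,z_{aj}+\epsilon]$. For $\kappa:A\times B\to\{1,\dots,m\}$, let $P_\kappa$ be the law of $d(f_D^*)$ when the weights are independent with $\xi_{ab}\sim\mu_{a\kappa(a,b)}$. Given $t_{aj}>0$, apply part (a) with rates 1 and with the entries of row $a$ distributed as $\sum_jt_{aj}\mu_{aj}/\sum_jt_{aj}$. This gives
\[
\sum_\kappa P_\kappa\prod_{a,b}t_{a\kappa(a,b)}=\nu_0\prod_a\Bigl(\sum_jt_{aj}\Bigr)^m .
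\]
Compare the coefficients of $\prod_{a,j}t_{aj}$. We find that $\nu_0$ is the average of $P_\kappa$ over the $(m!)^n$ maps $\kappa$ that are bijective on each row. For small $\epsilon$, each of these $P_\kappa$ is the point mass at the optimal degree vector of the shuffled matrix $(z_{a\kappa(a,b)})$.\qed

\section{Necessity of the exchange property}
Call $(y,b,c)$ a \emph{conflict} if $y\in I$, $b,c\in S(y)$, and $y+e_b+e_c\notin I$. We allow $b=c$. The idea of the next proof is to let two rows compete for $b$ and $c$, and to compare the laws obtained by giving priority to one or the other.

\begin{lemma}\label{lem:conflict}
Under the assumptions of Theorem~\ref{thm:degree}(c), every conflict $(y,b,c)$ satisfies $S(y+e_b)=S(y+e_c)$.
\end{lemma}
\begin{proof}
Write $|y|$ for the coordinate sum. If $|y|=n-1$, both sets are empty. Fix $0\le j\le n-2$; we treat the conflicts with $|y|=j$. Number the rows $1,\dots,n$ and put $u=j+1$, $v=j+2$. Let $\zeta_{ab}$ be independent exponential variables of rates $\lambda_b$. For a feasible map $f$ abbreviate $\zeta_a=\zeta_{af(a)}$.

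Fix $s,t>0$. Let $f_1$ be the feasible map that lexicographically minimizes
\[
\bigl(\zeta_1,\dots,\zeta_j,\ \ind_{\{\zeta_u>s\}},\ \ind_{\{\zeta_v>t\}},\ \zeta_v,\ \zeta_u,\ \zeta_{j+3},\dots,\zeta_n\bigr).
\]
Define $f_2$ in the same way, with the two indicators interchanged. Multiply the $i$-th entry of either list by $K^{-i}$ and add. The result is the cost of $f$ for weights $g_a(\zeta_{ab})$, with each $g_a$ strictly increasing. These weights have no atoms and satisfy (\ref{eq:model}). As $K\to\infty$, their optimum converges almost surely to the lexicographic one. By assumption, then, $d(f_1)$ and $d(f_2)$ have the same law.

In both maps the rows $1,\dots,j$ choose in turn their best admissible columns. The resulting count vector $y$ has the law $\pi$ of the urn process after $j$ steps. In particular, $\pi(y)>0$ for all $y\in I$ with $|y|=j$. After these choices, $f_1=f_2$ unless each of the requests $\zeta_u\le s$ and $\zeta_v\le t$ can be met, but not both together.

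Outside an event of probability $O(s^2)$, this exception occurs exactly when there is a conflict $(y,b,c)$ with the following two properties.
\begin{enumerate}
\item The column $b$ is the only one with $\zeta_{ub}\le s$. This has probability $\lambda_bs+O(s^2)$.
\item The smallest entry of row $v$ in $S(y)\setminus S(y+e_b)$ is at $c$ and is at most $t$, while all its entries in $S(y+e_b)$ exceed $t$. This has probability
\[
q_{y,b,c}(t)=\frac{\lambda_c}{\Lambda(y)-\Lambda(y+e_b)}\Bigl(e^{-t\Lambda(y+e_b)}-e^{-t\Lambda(y)}\Bigr).
\]
\end{enumerate}
Condition on $y$ and on these two events. In $f_1$, row $u$ takes $b$, row $v$ takes its best column in $S(y+e_b)$, and the other rows choose in turn. By the memoryless property, $d(f_1)$ has conditional law $\nu_{y+e_b}$. In $f_2$, row $v$ takes $c$, and row $u$ takes its best column in $S(y+e_c)$, a set that does not contain $b$. So $d(f_2)$ has conditional law $\nu_{y+e_c}$. Subtract the two unconditional laws, divide by $s$, and let $s\to0$ to get
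\begin{equation}\label{eq:flux}
\sum_{\substack{(y,b,c)\text{ conflict}\\|y|=j}}\pi(y)\,\lambda_b\,q_{y,b,c}(t)\,\bigl(\nu_{y+e_b}-\nu_{y+e_c}\bigr)=0\qquad\text{for all }t>0 .
\end{equation}

The functions $t\mapsto e^{-t\lambda(Q)}$, $Q\subset B$, are linearly independent, because the subset sums are distinct. Fix $Q$. Take the coefficient of $e^{-t\lambda(Q)}$ in (\ref{eq:flux}) and integrate the function $\varphi(d)=\sum_{b'\notin Q}d_{b'}$ against it. Two kinds of terms appear.

If $S(y)=Q$, every ball added after $y$ goes to $Q$. Then $\varphi=\varphi(y)$ under both measures, and the term vanishes.

If $S(y+e_b)=Q$, the term has a positive prefactor. Every ball added after $y+e_b$ goes to $Q$, while $c\notin Q$. Hence
\[
\int\varphi\,\mathrm{d}\nu_{y+e_b}\le\varphi(y)+1\le\int\varphi\,\mathrm{d}\nu_{y+e_c},
\]
and the second inequality is strict unless $S(y+e_c)\subset Q$.

All terms are thus nonpositive and their sum is zero, so each is zero. Since $Q$ was arbitrary, $S(y+e_c)\subset S(y+e_b)$ for every conflict. Interchanging $b$ and $c$ gives equality.
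\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(c)]
Let $d,d'\in D$ with $d_c<d'_c$. Go from the coordinatewise minimum $d\wedge d'$ up to $d$ by unit steps. We have $(d\wedge d')+e_c\in I$ and $d+e_c\notin I$. So there is a step from some $y$ to $y+e_b$ for which $(y,b,c)$ is a conflict. Since $e_b$ is a step, $d_b>d'_b$.

If the path continues with a step $e_{b'}$, then $b'\in S(y+e_b)=S(y+e_c)$ by Lemma~\ref{lem:conflict}. Hence $(y+e_{b'},b,c)$ is again a conflict. Repeating this to the end of the path shows that $(d-e_b,b,c)$ is a conflict. In particular $d-e_b+e_c$ lies in $I$. It has sum $n$, so it lies in $D$.
\end{proof}

\section{The birthday process}
\subsection{Completing the proof of Theorem~\ref{thm:law}}
The urn process can be run by sending balls to each bin $b$ at rate $\lambda_b$ and discarding those that arrive at inadmissible bins. For many-to-one matchings,
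\[
I=\Bigl\{y:\sum_b\max\{1,y_b\}\le n\Bigr\}.
\]
Every arrival at an empty bin is kept, and so are exactly the first $n-m$ collisions. With rates 1 the final state is therefore $(\max\{1,N_b(T)\})_{b\in B}$. By Theorem~\ref{thm:degree}(b), this vector has the law of $d(f^*)$.

Fix a degree vector $d$ of a surjection, with $s$ entries equal to 1. Let $J$ be the set of bins that are still empty at the $(n-m+1)$-th collision. If the final state is $d$, then $J\subset\{b:d_b=1\}$. Consider a given such set $J$, of size $j$. The pair $(d,J)$ occurs exactly when the first $n-j$ balls have counts $d_b$ outside $J$ and 0 on $J$, and the next ball falls outside $J$. Hence
\[
\sP\{d(f^*)=d\}=\sum_{j=0}^s\binom sj\,\frac{(n-j)!}{\prod_bd_b!}\,\frac1{m^{\,n-j}}\cdot\frac{m-j}{m}.
\]
The rows are i.i.d., so the $n!/\prod_bd_b!$ surjections with degree vector $d$ are equally likely. This gives (\ref{eq:law}).\qed

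\subsection{The cavity variables - Proof of Theorem~\ref{thm:cavity}}
We add an auxiliary vertex, a device taken from W\"astlund \cite{Was09}. Let $*$ be a new column with independent weights satisfying $\sP\{\xi_{a*}>x\}=e^{-\theta H(x)}$, where $\theta>0$. Require degree at least 1 on $B$ and at most 1 at $*$. This constraint is M-convex, so Theorem~\ref{thm:degree}(a) applies with rate 1 on $B$ and rate $\theta$ at $*$. We compute in two ways the probability that the optimal degree vector is $d$ on $B$ and 0 at $*$.

The best map that sends $a$ to $*$ costs $\xi_{a*}+C(A\setminus\{a\})$. Almost surely, the optimum therefore avoids $*$ exactly when $\xi_{a*}>X_a$ for all $a$, and it then equals $f^*$. In the urn process, the bin $*$ stays empty exactly when its first ball arrives after time $T$. Thus
\[
\sE\Bigl[\ind_{\{d(f^*)=d\}}\,e^{-\theta\sum_aH(X_a)}\Bigr]
=\sE\Bigl[\ind_{\{\max\{1,N_b(T)\}=d_b\text{ for all }b\}}\,e^{-\theta T}\Bigr].
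\]
This holds for all $d$ and all $\theta>0$. Letting $\theta\to0$ shows that $\sum_aH(X_a)$ is almost surely finite. Uniqueness of Laplace transforms completes the proof.\qed

\subsection{Asymptotics - Proof of Corollary~\ref{cor:asym}}
The variable $R(t)$ in (\ref{eq:T}) is a sum of $m$ i.i.d.\ terms with mean $t+e^{-t}$ and variance
\[
V(t)=t+e^{-t}-2te^{-t}-e^{-2t}.
\]
Also $\{T\le t\}=\{R(t)\ge n\}$.

(a) At $t=w_m+x/\sqrt m$ we have $\sE R(t)-n=x(1-e^{-w})\sqrt m+o(\sqrt m)$. The terms have bounded third moments, so Lyapunov's theorem gives
\[
\sP\{\sqrt m\,(T-w_m)\le x\}\longrightarrow\Phi\Bigl(x(1-e^{-w})/\sqrt{V(w)}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. By Theorem~\ref{thm:cavity}, this is the stated Gaussian limit. In particular, $T\to w$ in probability. For $j\ge2$, the number of bins with $N_b(T)\ge j$ then lies, with probability tending to 1, between the corresponding numbers at times $w-\epsilon$ and $w+\epsilon$. The law of large numbers, followed by $\epsilon\to0$, gives the degree frequencies.

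(b) Put $r=n-m$, and let $\mathcal G$ be the set of surjections with all degrees at most 2. A partition of $A$ into $m$ blocks is determined by a spanning forest of its blocks, which has $r$ edges. So there are at most $n^{2r}/(2^rr!)$ such partitions. Exactly $n!/((n-2r)!\,2^rr!)$ of them have no block larger than 2. A uniform surjection therefore lies in $\mathcal G$ with probability at least $(1-2r/n)^{2r}$, which tends to 1.

By (\ref{eq:law}), all members of $\mathcal G$ are equally likely to be optimal. The total variation distance in question is thus $\sP\{f^*\notin\mathcal G\}+o(1)$. This probability is the chance that some bin holds three balls by time $T$.

Put $t_0=\sqrt{2r/m}$. For $t\to0$, both the mean and the variance of $R(t)-m$ are asymptotic to $mt^2/2$. Since $r\to\infty$, Chebyshev's inequality gives $T/t_0\to1$ in probability. For fixed $\rho>0$,
\[
\sP\Bigl\{\max_bN_b(\rho t_0)\le2\Bigr\}=\Bigl(1-(1+o(1))\frac{\rho^3t_0^3}{6}\Bigr)^m\longrightarrow\exp\Bigl(-\frac{\sqrt2}{3}\rho^3c^{3/2}\Bigr).
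\]
The event on the left is monotone in $\rho$. Letting $\rho\to1$ from both sides completes the proof.\qed

\end{document}
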